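# LOCAL SEARCH FOR GEOMETRIC MODULARITY CAN BE SUPERPOLYNOMIAL UNDER EVERY PIVOT RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric modularity is a clustering score that was introduced to choose the radius of DB-SCAN and then to improve the resulting clusters by moving one point at a time. We determine how much a better choice of moves can speed up this local search in the worst case. For every fixed resolution $\rho\in(0,1)$ and dimension $m\ge9$, we construct datasets of $n$ points in $\mathbb R^m$ on which every improving sequence from the selected DB-SCAN clustering to an exact local optimum has length $\exp(\Omega(n^{1-2/(m-6)}))$. The bound persists when swaps and merges are allowed. For $\rho\ge1/2$, the proposed automatic choice of resolution accepts $\rho$ on these datasets. Conversely, taking the best move terminates within $\exp(O(n^{1-2/(m+3)}\log n))$ steps on every input. The optimal exponent is therefore $1-2/m+O(1/m^2)$. The obstacle lies in the search: for fixed $m$ and $\rho$, a global optimum can be computed in polynomial time on a real RAM.

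## 1 INTRODUCTION

Many clustering methods have two stages: a fast procedure proposes a partition, and local search improves it. The paper *Clustering Data with Geometric Modularity* (Anonymous), which we call CDGM, guides both stages by one score $G^\rho$, where $\rho$ is a resolution parameter. Its first stage is DB-SCAN (Ester et al., 1996). Algorithm 1 summarizes the method.

---

**Algorithm 1:** DB-SCAN with geometric modularity and local search (after CDGM)

1. Run DB-SCAN with minPoints $=5$ at every radius $\varepsilon$. An output maximizing $G^\rho$, with outliers scored as singletons, is a *$\rho$-seed*.
2. Let $k(\rho)$ be the number of clusters of the $\rho$-seed, not counting outliers. Choose any $\rho$ in the longest subinterval of $[1/2,1]$ on which $k$ is constant.
3. Starting from the $\rho$-seed, move single points between clusters for as long as this increases $G^\rho$.

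---

CDGM shows that $G^\rho$ can be evaluated in linear time, and credits step 3 for its best experimental results. Its theory concerns regular, well-separated inputs, on which step 3 has nothing to do. It leaves open the number of moves, and also the *pivot rule*, which decides among the improving moves. One could hope that low dimension, a good seed and a good pivot rule together guarantee fast convergence.

**Our Results**: Fix $\rho\in(0,1)$ and the dimension $m$, and use squared Euclidean distances, as CDGM does.

1. For $m\ge9$, there are inputs on which every pivot rule needs $\exp(\Omega(n^{1-2/(m-6)}))$ steps to get from the $\rho$-seed to a local optimum, even if it may also swap points and merge clusters (Theorem 3.1). These inputs are perfectly regular in the sense of CDGM. Their cluster count $k$ is constant on $[1/2,1]$, so step 2 accepts every resolution in its range.
2. On every input and from every start, the best-improvement rule needs $\exp(O(n^{1-2/(m+3)}\log n))$ steps (Theorem 2.1). In particular, no lower bound of $2^{\Omega(n)}$ can hold for all rules in fixed dimension.
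3. Best improvement takes polynomially many steps once merges and $m+1$ explicit splits per cluster are both available. A global optimum is also computable in polynomial time (Theorem 2.2). The degrees of these polynomials depend on $m$ and $\rho$.

The first two bounds come from the same packing problem. Clusters of size $W$ can resist single moves when their means are about $W^{-1/2}$ apart. Roughly $W^{m/2}$ such clusters fit in dimension $m$, and they use $n\approx W^{1+m/2}$ points. We store one digit of a counter between each two consecutive clusters. The upper bound shows that there is no room for many more clusters.

**Additional related work**: The closest lower bounds concern $k$-means. Vattani (2011) proved an exponential bound for Lloyd's method in the plane. For single-point moves, Manthey & van Rhijn (2024) obtained an exponentially long sequence on the line, under a specially chosen pivot rule. Manthey et al. (2024) proved PLS-completeness for $k$-means and squared Euclidean max-cut, in a dimension that grows with the input. Neither result on single-point moves covers every rule in a fixed dimension. Our bound does, for a different objective. It also starts from the algorithm's own seed and comes with a nearly matching upper bound.

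Chains of gadgets with geometrically decreasing weights are the standard source of long ascents. Examples in which all ascents are long were given by Monien & Tscheuschner (2010) and, with pathwidth three, by Kaznatcheev & Volgering (2026). Our counter belongs to this tradition. It is close to the path constructions of Kaznatcheev et al. (2020) and to the use of intermediate states by Kaznatcheev & van Marle (2024). Our task is to realize such a counter with unweighted points in fixed dimension, where all pairs interact, and to make DB-SCAN initialize it.

The upper bounds use the vector-partitioning view of modularity (Newman, 2006) and the counting method of Inaba et al. (1994). Veldt et al. (2017) showed that correlation clustering is polynomial for positive semidefinite matrices of fixed rank, but NP-hard with one negative eigenvalue. For $\rho<1$ our matrices can have a negative eigenvalue, so their algorithm does not apply.

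## 2 GEOMETRIC MODULARITY

Let $X$ be a multiset of $n$ points in $\mathbb R^m$, not all equal. Put $D_x=\sum_y\|x-y\|^2$ and $Z=\sum_xD_x$. The geometric modularity of a partition $\mathcal C$ is

$$G^\rho(\mathcal C)=\sum_{A\in\mathcal C}\ \sum_{x,y\in A}\Big(\rho\frac{D_xD_y}{Z}-\|x-y\|^2\Big).$$

Throughout, $0<\rho\le1$ and $t=1-\rho$. Implicit constants may depend on $m$ and $\rho$. In DB-SCAN, a point is *core* if its closed Euclidean $\varepsilon$-ball contains at least five data points, itself included.

**Basic Properties**: Translating and scaling $X$ multiplies $G^\rho$ by a positive constant. We may thus assume that $X$ has mean zero and mean squared norm one. Stereographic projection gives weights and unit vectors

$$w_x=\tfrac12(1+\|x\|^2),\qquad u_x=(x,\,w_x-1)/w_x\in\mathbb R^{m+1}.$$

Here $w_x\ge1/2$ and $\sum_xw_x=n$. Expanding gives $D_x=2nw_x$, $Z=2n^2$ and $\|x-y\|^2=2w_xw_y(1-\langle u_x,u_y\rangle)$. Define the *affinity*

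$$[x,y]=w_xw_y(\langle u_x,u_y\rangle-t),$$

and extend it to sets by summation. Then

$$G^\rho=2F,\qquad F(\mathcal C)=\sum_{A\in\mathcal C}[A,A],\qquad |F|\le2n^2.$$

If all data points are unit vectors, then $[x,y]=\langle x,y\rangle-t=\rho-\|x-y\|^2/2$. In that case all $D_x$ are equal, which is CDGM's regularity condition with the best possible parameter, $\eta=1$.

The *gain* of a step is half the increase in $F$. A *move* takes $x$ from its cluster $A$ to another cluster $B$, possibly empty. Its gain is

$$[x,B]-[x,A\setminus x]=[x,B]-[x,A]+\rho w_x^2.\tag{1}$$

A *swap* exchanges points $x,y$ of two clusters. Its gain is the sum of the gains of the two moves, minus $2[x,y]$. A *merge* of $A$ and $B$ has gain $[A,B]$.

Write $w_A=\sum_{x\in A}w_x$, $S_A=\sum_{x\in A}w_xu_x$ and $\bar u_A=S_A/w_A$. An *axis split* of $A$ chooses one of the $m+1$ coordinates and separates off the points for which $u_x$ exceeds $\bar u_A$ in that coordinate.

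### 2.1 COMPUTATIONAL COMPLEXITY

*Best improvement* takes an allowed step of largest gain until no gain is positive. Proofs for this section are in Appendix A.

**Theorem 2.1.** *Fix $m$ and $\rho\in(0,1]$. If the allowed steps include all moves, best improvement terminates from any partition within $\exp(O(n^{1-2/(m+3)}\log n))$ steps.*

**Theorem 2.2.** *Fix $m$ and $\rho\in(0,1]$. Best improvement with moves, merges and axis splits terminates within $n^{O(1)}$ steps. For $\rho=1$, moves and merges suffice. A global maximizer of $G^\rho$ can be found in time $n^{O(1)}$ on a real RAM.*

Call a partition *firm* if no move has gain above $\rho/8$. Best improvement visits only $O(n^2)$ partitions that are not firm. The following lemmas control the others.

**Lemma 2.3.** *A firm partition has $O(n^{1-2/(m+3)})$ clusters. There are $n^{O(k)}$ firm partitions with at most $k$ clusters. For fixed $k$, a list containing them can be computed in polynomial time.*

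**Lemma 2.4.** *Let $\beta=\rho/(8m+8)$ and $K=(1+4/\beta)^{m+1}$. A firm partition with more than $K$ clusters admits a merge or an axis split of gain at least $\beta^2/32$. For $\rho=1$, it admits such a merge.*

## 3 THE LOWER BOUND

This section states the main theorem and constructs the instances. Proofs are in Appendix B.

**Theorem 3.1.** *Fix $\rho\in(0,1)$ and $m\ge9$. For arbitrarily large $n$, there is a multiset of $n$ unit vectors in $\mathbb R^m$, with mean zero, such that:*

1. *The $\rho$-seed is unique.*
2. *All $\rho'$-seeds, for all $\rho'\in[1/2,1]$, have the same number of clusters, not counting outliers.*
3. *Every sequence of improving moves, swaps and merges from the $\rho$-seed to a partition with no improving move has length $\exp(\Omega(n^{1-2/(m-6)}))$.*

**A counter with rank-one interactions**: A *state* is a vector $a\in\{0,\dots,6\}^L$. Each digit prescribes a target $\tau$ for the next digit, with strength $|\varphi|$:

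| $s$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\varphi(s)$ | −14 | −1 | 1 | 14 | 1 | −1 | −14 |
| $\tau(s)$ | 0 | 0 | 6 | 6 | 6 | 0 | 0 |

With the convention $a_0=2$, set

$$U(s,s')=\varphi(s)(s'-\tau(s))=-|\varphi(s)|\,|s'-\tau(s)|,\qquad \Phi(a)=\sum_{j=1}^L7^{-j}U(a_{j-1},a_j).$$

Then $-14\le\Phi\le0$. Apart from a function of $s$ alone, $U$ is the single product $\varphi(s)s'$. This lets one coordinate carry the interaction between two digits.

**Lemma 3.2.** *Start at $a=0$ and repeatedly change one digit by $\pm1$ so that $\Phi$ increases. At least $2^L$ steps are needed to reach a local maximum.*

**Hard instances**: Put $d=m-8$ and $\Lambda=200$. Let $W$ be a sufficiently large multiple of 4, and let $h=\Lambda/W$. We first choose sites for the clusters.

**Lemma 3.3.** *There are $L=\Theta(W^{d/2})$, with $L+1\equiv3\pmod 6$, and vectors $y_0,\dots,y_L\in\mathbb R^{d+1}$ of squared norm $t+8h$ with the following property. In the cyclic sequence $y_0,\dots,y_L,-y_0,\dots,-y_L$, any two entries have squared distance at least $20h$, and consecutive entries have squared distance at most $21h$.*

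Let $b_0,b_1,b_2,f_0,f_1,g_0,g_1$ be an orthonormal basis of the remaining seven dimensions. Indices of $b$ are read modulo 3, and those of $f$ and $g$ modulo 2. Put $y_{L+1}=-y_0$ and, for $1\le j\le L+1$,

$$p_j=\Big(1+\frac{10h}t\Big)\frac{y_{j-1}+y_j}2,\qquad r_j=\sqrt{1-\|p_j\|^2-h},\qquad r=\sqrt{\rho-9h}.$$

Both $\|p_j\|^2$ and $\langle p_j,p_{j+1}\rangle$ equal $t+O(h)$, and $r_j=r+O(h)$. The dataset consists of the following unit vectors and their negatives, so its mean is zero.

- **Rings.** For $0\le c\le L$, the ring $R_c$ is the regular $W$-gon with vertices
$$y_c+\sqrt h f_c+r\cos\tfrac{2\pi l}W\,b_{c+1}+r\sin\tfrac{2\pi l}W\,(\cos\theta_c\,b_c+\sin\theta_c\,b_{c+2}),\qquad 0\le l<W.$$
Its mean is $y_c+\sqrt hf_c$, whatever the *tilt* $\theta_c\in[0,\pi/2]$.

- **Markers.** $M_c$ consists of four extra copies of the vertex $l=0$ of $R_c$.

- **Digits.** For $1\le j\le L$, the group $P_j$ consists of the six points
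$$x_{j,i}=p_j+r_jb_j+\nu_{j,i}b_{j+1}+\sqrt h\,\lambda_{j,i}f_j+\sqrt{h(1-\lambda_{j,i}^2)-\nu_{j,i}^2}\;g_j,\qquad 1\le i\le6.$$
The numbers $\lambda_{j,i}\in[-\frac12,\frac12]$ will be chosen below. We set $\nu_{L,i}=0$ and, for $j<L$,
$$\omega_{j,i}=-h7^{-j-1}(\varphi(i)-\varphi(i-1)),\qquad \nu_{j,i}=\frac{\omega_{j,i}+t-\langle p_j,p_{j+1}\rangle}{r_{j+1}}=O(h).$$

- **Link.** The group $P_{L+1}$ is the single point $z=p_{L+1}+r_{L+1}b_0+\sqrt h(\frac12f_0+\frac{\sqrt3}2g_0)$.

Consecutive digits share only the site coordinates and the direction $b_{j+1}$. Hence, for every choice of $\lambda$,

$$[x_{j,i},x_{j+1,l}]=\omega_{j,i}\qquad\text{for all }i,l.\tag{2}$$

A state $a$ defines clusters $C_0,\dots,C_L$ as follows. Cluster $C_c$ contains $R_c\cup M_c$, and $z$ lies in $C_L$. The point $x_{j,i}$ lies in $C_j$ if $i\le a_j$, and in $C_{j-1}$ otherwise. A second state $a'$ partitions the negated points in the same way. Call the whole partition $\mathcal C(a,a')$, and put $\mathcal C_0=\mathcal C(0,0)$.

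**Structural properties of the hard instances**: The next two lemmas show that local search runs the counter and can do nothing else.

**Lemma 3.4.** *There is a choice of $\lambda$, independent of the tilts, for which $F(\mathcal C(a,a'))-2h\Phi(a)-2h\Phi(a')$ is constant.*

**Lemma 3.5.** *With this $\lambda$, every improving move, swap or merge from $\mathcal C(a,a')$ is a move that changes one digit of $a$ or $a'$ by $\pm1$. Moreover, distinct points of a group are at distance $\Omega(\sqrt h)$.*

**Making DB-SCAN start the counter**: We use the tilts to make all clusters of $\mathcal C_0$ join at the same radius. The markers keep the cluster count unchanged at radii where the rings fall apart.

**Lemma 3.6.** *The tilts can be chosen so that $\mathcal C_0$ is the unique $\rho$-seed, and every $\rho'$-seed with $\rho'\in[1/2,1]$ has $2L+2$ clusters, not counting outliers.*

These lemmas give Theorem 3.1. To compare it with Theorem 2.1, consider the length of the shortest sequence of improving moves from a $\rho$-seed to a local optimum. Let $T_{m,\rho}(n)$ be its maximum over all datasets of at most $n$ points in $\mathbb R^m$ and their $\rho$-seeds. This is the worst-case performance of an ideal pivot rule.

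**Corollary 3.7.** *For fixed $\rho\in(0,1)$ and $m\ge9$, as $n\to\infty$,*

$$1-\frac2{m-6}-o(1)\ \le\ \frac{\log\log T_{m,\rho}(n)}{\log n}\ \le\ 1-\frac2{m+3}+o(1).$$

**Discussion**: The instance depends on $\rho$. If step 2 of Algorithm 1 takes the midpoint of its interval, for example, then the instance built for $\rho=3/4$ makes the fully automatic method slow under every pivot rule.

The result concerns exact convergence in the worst case. The construction uses real coordinates, exact ties among distances and exponentially small gains. A search that accepts only gains above a fixed $\delta>0$, in the normalization of Section 2, stops after $O(n^2/\delta)$ steps, though possibly not at a local optimum. Our clusters are not well separated, so there is no conflict with the recovery theorems of CDGM.

## CONCLUSION AND FUTURE WORK

For fixed $\rho\in(0,1)$ and $m\ge9$, no pivot rule makes the local search of CDGM polynomial, and best improvement attains the optimal exponent up to $O(1/m^2)$. Adding swaps and merges does not remove the lower bound, whereas adding merges and axis splits does. We leave open the exact exponent, the dimensions below nine, and the case $\rho=1$ with moves alone.

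## A PROOFS OF SECTION 2

Let $x\in A$ in a firm partition, and let $B$ be another cluster or the empty set. By (1) and $w_x\ge1/2$,

$$[x,A]-[x,B]\ \ge\ \rho w_x^2-\rho/8\ \ge\ \rho w_x/4.\tag{3}$$

*Proof of Lemma 2.3.* For two clusters $A,B$, sum (3) over $A$, and sum the symmetric inequality over $B$. This gives

$$\|S_A-S_B\|^2-t(w_A-w_B)^2=[A,A]+[B,B]-2[A,B]\ge\rho(w_A+w_B)/4.$$

So the vectors $S_A$ with $w_A\in[s,2s)$ are pairwise at least $\sqrt{\rho s/2}$ apart. They lie in a ball of radius $2s$ in $\mathbb R^{m+1}$. Comparing volumes shows that there are $O(s^{(m+1)/2})$ of them, for any $s\ge1/2$.

Summing over dyadic $s$, there are $O(s_0^{(m+1)/2})$ clusters of weight below $s_0$. There are at most $n/s_0$ others. Taking $s_0=n^{2/(m+3)}$ proves the first claim.

By (3), the cluster of $x$ is the unique maximizer of $[x,A]=w_x(\langle u_x,S_A\rangle-tw_A)$. A firm partition with $k$ clusters is therefore determined by the signs of $N=n\binom k2$ fixed linear forms in the $q=k(m+2)$ variables $(S_A,w_A)$. Such forms have at most $(2N+1)^q=n^{O(k)}$ sign patterns. For fixed $q$, the patterns can be listed in polynomial time by constructing the hyperplane arrangement (Edelsbrunner et al., 1986). Summing over the possible numbers of clusters finishes the proof. $\square$

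*Proof of Lemma 2.4.* For a cluster $A$, let $\mathbb E$ denote the $w$-weighted average over $A$, and put $\alpha_A=\|\bar u_A\|^2-t$. By (3) with $B=\emptyset$, the function $\langle u_x,\bar u_A\rangle-t$ is positive on $A$. Its average is $\alpha_A$.

Suppose first that $\alpha_A\le\beta^2/4$ for some $A$. Then $\mathbb E\|u-\bar u_A\|^2=\rho-\alpha_A\ge\rho/2$, so some coordinate $j$ has variance at least $4\beta$. Let $A^+,A^-$ be the axis split in that coordinate, and put

$$p=\mathbb E\,\mathbf 1_{A^+},\qquad v=\mathbb E\big((u-\bar u_A)\mathbf 1_{A^+}\big).$$

Coordinates deviate from their means by at most 2. Hence $v_j=\frac12\mathbb E|u_j-\bar u_{A,j}|\ge\frac14\operatorname{Var}(u_j)\ge\beta$. Also

$$\langle\bar u_A,v\rangle=\mathbb E\big((\langle u,\bar u_A\rangle-t)\mathbf 1_{A^+}\big)-p\alpha_A\in[-\alpha_A,\alpha_A].$$

The gain of the split is therefore

$$-[A^+,A^-]=w_A^2\big(\|v\|^2-p(1-p)\alpha_A-(1-2p)\langle\bar u_A,v\rangle\big)\ge w_A^2(\beta^2-2\alpha_A)\ge\beta^2/8.$$

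Suppose next that all $\alpha_A>\beta^2/4$. Among more than $K$ vectors $\bar u_A$ in the unit ball, two are within distance $\beta/2$. Merging their clusters has gain

$$[A,B]=\tfrac12w_Aw_B\big(\alpha_A+\alpha_B-\|\bar u_A-\bar u_B\|^2\big)\ge\beta^2/32.$$

Finally, let $\rho=1$. Summing (3) with $B=\emptyset$ gives $\|S_A\|^2\ge1/8$ for every cluster. Since $K>3^{m+1}$, two of these vectors make an angle of at most $60^\circ$. Their merge has gain $\langle S_A,S_B\rangle\ge1/16$. $\square$

*Proof of Theorems 2.1 and 2.2.* No partition is visited twice. Since $|F|\le2n^2$, only $O(n^2)$ steps have gain at least $\beta^2/32$, a quantity smaller than $\rho/8$. All other steps start from firm partitions, so Lemma 2.3 gives Theorem 2.1.

With the steps allowed in Theorem 2.2, these firm partitions have at most $K$ clusters by Lemma 2.4. There are only $n^{O(K)}$ of them. A global maximizer is also firm and has at most $K$ clusters, so it can be found by evaluating $G^\rho$ on the list from Lemma 2.3. $\square$

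## B PROOFS OF SECTION 3

*Proof of Lemma 3.2.* Call $0,3,6$ *checkpoints*. Call a state *valid* if $a_j=\tau(a_{j-1})$ whenever $a_{j-1}$ is a checkpoint. The zero state is valid. In a valid state every $U(a_{j-1},a_j)$ lies in $[-6,0]$, whereas a violated condition makes it at most $-14$.

Change $a_j$ by $\pm1$ in a valid state. The change in $7^j\Phi$ is $\Delta_1+\Delta_2/7$, where $\Delta_1$ and $\Delta_2$ are the changes in $U(a_{j-1},a_j)$ and $U(a_j,a_{j+1})$. For $j=L$, put $\Delta_2=0$.

- If $a_j$ moves away from $\tau(a_{j-1})$, then $\Delta_1\le-1$ and $\Delta_2\le6$, so $\Phi$ decreases.
- If it moves toward $\tau(a_{j-1})$, then $a_{j-1}$ is not a checkpoint and $\Delta_1=1$. If the new state is valid, then $\Delta_2\ge-6$ and $\Phi$ increases. Otherwise $\Delta_2\le-8$ and $\Phi$ decreases.

So every state visited is valid. Suppose some digit is not at its target, and let $j$ be the last such digit. Then $j=L$ or $a_{j+1}=\tau(a_j)$. Each checkpoint has the same value of $\tau$ as its neighbors. Moving $a_j$ toward its target thus keeps the state valid and increases $\Phi$. Consequently the process can stop only when all digits are at their targets, and in particular $a_1=6$.

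A *crossing* of a digit is a time interval in which it travels from one end of $\{0,\dots,6\}$ to the other. Digit 1 makes a crossing. In any crossing of digit $j$, validity forces $a_{j+1}=0$ at both ends and $a_{j+1}=6$ when $a_j=3$. So the crossing contains two crossings of digit $j+1$ with no step in common. Digit $L$ therefore changes at least $6\cdot2^{L-1}$ times. $\square$

*Proof of Lemma 3.3.* Put $\sigma^2=t+8h$, $\delta=\sqrt{20.5h}$ and $J=\lfloor\sqrt{t/d}/(10\delta)\rfloor$. Choose $N\equiv3\pmod6$ within 3 of $\pi\sigma/\delta$. For $\xi\in\delta\{-J,\dots,J\}^{d-1}$ and $l\in\mathbb Z_{2N}$, define

$$y(\xi,l)=\Big(\xi,\ \sqrt{\sigma^2-\|\xi\|^2}\cos\tfrac{\pi l}N,\ \sqrt{\sigma^2-\|\xi\|^2}\sin\tfrac{\pi l}N\Big).$$

For $d=1$, the vector $\xi$ is absent. We have $\|\xi\|^2\le t/100$ and $-y(\xi,l)=y(-\xi,l+N)$.

Points with different $\xi$ are at least $\delta$ apart. For equal $\xi$, the nearest points have consecutive $l$. Their squared distance lies between $(0.99-o(1))\delta^2$ and $(1+o(1))\delta^2$, and hence in $[20h,21h]$. The gradient of $\sqrt{\sigma^2-\|\xi\|^2}$ has squared norm at most $1/99$, so one grid step in $\xi$ has squared length at most $(100/99)\delta^2<21h$.

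A grid box with an odd number of points along each side has a Hamiltonian path between opposite corners: traverse its layers alternately forward and backward, by induction on the dimension. Apply this to the box $0\le l<N$. The path starts at $y_0=y(-J\delta\mathbf 1,0)$ and ends at $y_L=y(J\delta\mathbf 1,N-1)$, which is a grid neighbor of $-y_0$. It has $L+1=N(2J+1)^{d-1}=\Theta(W^{d/2})$ vertices, an odd multiple of 3. $\square$

In the remaining proofs, every affinity between two points has absolute value at most 2. Every cluster of $\mathcal C(a,a')$ consists of a ring and at most 16 other points. Statements about the negated points follow by symmetry.

*Proof of Lemma 3.4.* The two halves of the dataset contribute separately to $F$, so fix $a'$. The only terms depending on two digits come from pairs in $P_j\times P_{j+1}$ that lie in $C_j$. By (2), they sum to

$$2(6-a_{j+1})\sum_{i\le a_j}\omega_{j,i}=2h7^{-j-1}(\varphi(a_j)-\varphi(0))(a_{j+1}-6).$$

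This differs from $2h7^{-j-1}U(a_j,a_{j+1})$ by functions of single digits. For every $\lambda$, then, $F-2h\Phi$ is a sum of functions of single digits. It suffices to make it unchanged when $a_j$ rises from $i-1$ to $i$ with all other digits zero.

That step moves $x_{j,i}$ from $C_{j-1}$ to $C_j$. Since $\langle p_j,y_j-y_{j-1}\rangle=0$, the rings contribute

$$[x_{j,i},R_j]-[x_{j,i},R_{j-1}]=Wh\lambda_{j,i}=\Lambda\lambda_{j,i}$$

to its gain. The other points contribute a continuous function $E_{j,i}(\lambda)$, independent of the tilts, with $|E_{j,i}|\le64$. Let $\Delta_{j,i}$ be the change in $\Phi$, so that $h|\Delta_{j,i}|\le1$. We need

$$\lambda_{j,i}=\big(h\Delta_{j,i}-E_{j,i}(\lambda)\big)/\Lambda\qquad\text{for all }j,i.$$

The right side is a continuous map of $[-\frac12,\frac12]^{6L}$ into itself. Brouwer's theorem gives a fixed point. $\square$

*Proof of Lemma 3.5.* Assign *home* rings to each point. A point of $R_c\cup M_c$ has home $R_c$, a point of digit $j$ has homes $R_{j-1}$ and $R_j$, and $z$ has home $R_L$. We claim that if $R$ is a home of $x$ and the ring $R'$ is not, then

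$$9\Lambda\le[x,R]\le14\Lambda,\qquad[x,R']\le[x,R]-\Lambda.\tag{4}$$

Any two sites satisfy $\langle y,y'\rangle=t+8h-\|y-y'\|^2/2$. For a ring point or marker, this gives

$$[x,R]=9\Lambda,\qquad[x,R']\le W(8h-10h+h)=-\Lambda.\tag{5}$$

The midpoint of $y_{j-1}$ and $y_j$ has the same inner product with both of them, which lies in $[t+2.75h,t+3h]$. Its inner product with any other site is at most $t-2h$. Scaling the midpoint to $p_j$, and allowing $\pm h/2$ for the $f$ coordinates, we obtain for $x\in P_j$

$$[x,R]\in[12\Lambda,14\Lambda]\quad\text{for the rings }R\text{ at }y_{j-1}\text{ and }y_j.\tag{6}$$

The affinity of $x$ to any other ring is at most $8.5\Lambda$. Finally, $L$ is even, so $[z,R_L]-[z,-R_0]=\Lambda$. This proves (4).

*Moves away from home.* By (1) and (4), a move to an empty cluster or to the cluster of a non-home ring has gain at most $-\Lambda+65=-135$.

*Moves between homes.* Let $x=x_{j,i}$, and suppose $s$ of the other five points of $P_j$ lie in $C_j$. Affinities within $P_j$ are $\rho+O(h)$. By (2), affinities to neighboring digits are $O(h)$. Thus

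$$[x,C_j\setminus x]-[x,C_{j-1}\setminus x]=\kappa_{j,i}+(2s-5)\rho+O(h),$$

where $\kappa_{j,i}$ is the contribution of the rings, markers and link, and does not depend on the state. When $a_j=i-1$, the left side is $O(h)$ by Lemma 3.4. Hence

$$\kappa_{j,i}=(7-2i)\rho+O(h).\tag{7}$$

If $i>a_j$, then $s=a_j$, and moving $x$ to $C_j$ has gain $-2\rho(i-a_j-1)+O(h)$. If $i\le a_j$, then $s=a_j-1$, and moving $x$ to $C_{j-1}$ has gain $-2\rho(a_j-i)+O(h)$. So only $i=a_j+1$ and $i=a_j$ can give improving moves, and these change $a_j$ by $\pm1$. Every move has gain at most $O(h)$.

*Swaps.* If either point goes to a non-home cluster, the gain is at most $-135+O(h)+4<0$. Otherwise both points belong to the same digit, and the gain is at most $O(h)-2\rho<0$.

*Merges.* By (5), distinct rings have affinity at most $-\Lambda W$. By (4), all other terms in the gain sum to at most $32\cdot14\Lambda+512$. The gain is negative for large $W$.

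For the last claim, $P_j$ has diameter $O(\sqrt h)$. The quantity $\kappa_{j,i}-\Lambda\lambda_{j,i}$ involves only markers and the link, so it varies with $i$ by $O(\sqrt h)$. By (7), $|\lambda_{j,i}-\lambda_{j,i'}|\ge\rho/\Lambda$ for $i\ne i'$. The two points are thus at least $\rho\sqrt h/\Lambda$ apart. $\square$

*Proof of Lemma 3.6.* The rings sit at the vertices of the cycle from Lemma 3.3, and the groups at its edges. In $\mathcal C_0$, each group belongs to the preceding ring. Put $P_0=\{-z\}$, and recall that $b_{L+1}=b_0$.

*Choosing the tilts.* Compare a point of $P_{c+1}$ with the vertex $l=0$ of $R_c$. The site coordinates contribute at most $5.25h+o(h)$ to their squared distance. The $b$ coordinates contribute $O(h^2)$, and the $f,g$ coordinates at most $3h$. The total is at most $8.25h+o(h)$.

When $\theta_c=0$, the ring $R_c$ has vertices in the directions $\pm b_c$, because $4$ divides $W$. The same estimate then gives $\operatorname{dist}(P_c,R_c)^2\le8.25h+o(h)$. When $\theta_c=\pi/2$, the coordinate $b_c$ makes this distance $\Omega(1)$. By continuity, we can choose each $\theta_c$ so that

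$$\operatorname{dist}(P_c,R_c)^2=9h.$$

All other squared distances between different clusters of $\mathcal C_0$ exceed $9h$. There are four cases.

- For two rings, they are at least $20h$.
- For a group and a ring not incident to its edge, they are at least $20h-21h/4-o(h)$, by the parallelogram law.
- For groups on disjoint edges, they are at least $(4\cdot20h-2\cdot21h)/4-o(h)=9.5h-o(h)$. Here we use the identity
$$\|(y+y')-(v+v')\|^2=\|y-v\|^2+\|y-v'\|^2+\|y'-v\|^2+\|y'-v'\|^2-\|y-y'\|^2-\|v-v'\|^2.$$
- For groups on adjacent edges, they are $\Omega(1)$, because the main $b$ directions are orthogonal.

*The outputs of DB-SCAN.* Let $\varepsilon_0=O(h)$ be the distance between ring vertices two steps apart. It is the same for all rings. For $\varepsilon^2\ge8.5h$, every point has at least five ring vertices within distance $\varepsilon$ and is core. The outputs are therefore of three types.

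(a) If $\varepsilon<\varepsilon_0$, all group points are outliers, by Lemma 3.5 and their distance $\Omega(\sqrt h)$ from the rings. On a ring, only the five coincident points and their two neighbors can be core. Each ring yields exactly one cluster, of at most nine points, and all remaining points are outliers.

(b) If $\varepsilon_0\le\varepsilon<3\sqrt h$, the output refines $\mathcal C_0$ and keeps each ring together with its markers. It equals $\mathcal C_0$ once $\varepsilon^2\ge8.5h$.

(c) If $\varepsilon\ge3\sqrt h$, the output is a single cluster.

*Selecting the seed.* Let $\rho'\in[1/2,1]\cup\{\rho\}$, and let primes denote quantities at this resolution. Points at distance $O(\sqrt h)$ have affinity $\rho'-O(h)>0$. Outputs of type (a) thus have $0<F'\le9n$. Type (c) has $F'=-t'n^2\le0$, so it is never selected.

Consider an output of type (b) other than $\mathcal C_0$. If $t'\le t+10h$, then by (6) each group point has affinity at least $2\Lambda$ to its ring in $\mathcal C_0$. Its affinities to that ring's markers and to the rest of its group are also positive. So $\mathcal C_0$ scores strictly higher. If $t'>t+10h$, then by (5) each ring has $[R,R]'<-\Lambda W$. By (4), the other terms add at most $O(1)$ per ring. So $F'<0$, and type (a) scores higher.

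Every $\rho'$-seed is therefore $\mathcal C_0$ or of type (a), and has $2L+2$ clusters. At resolution $\rho$, (5) and the positive affinities just noted give

$$F(\mathcal C_0)\ge(2L+2)\,9\Lambda W>9n,$$

since $n\le(2L+2)(W+10)$. Hence $\mathcal C_0$ is the unique $\rho$-seed. $\square$

*Proof of Theorem 3.1 and Corollary 3.7.* Lemma 3.6 gives parts 1 and 2 of the theorem. By Lemmas 3.4 and 3.5, an improving sequence from $\mathcal C_0$ stays among the partitions $\mathcal C(a,a')$, and each step is an improving unit change in one of the two counters. Conversely, every improving unit change is available as a move. By Lemma 3.2, at least $2^L$ steps are needed before no improving move remains.

The instance has $n=\Theta(LW)=\Theta(W^{1+d/2})$ points, so

$$L=\Theta(n^{d/(d+2)})=\Theta(n^{1-2/(m-6)}).$$

This proves part 3. As $W$ runs through the large multiples of 4, consecutive instance sizes have bounded ratio. The lower bound on $T_{m,\rho}(n)$ therefore holds for all large $n$, and Theorem 2.1 supplies the upper bound. $\square$
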